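# Hidden-Variable Elimination with Sufficiency Chains: The Blackwell Order and the Maximality of Unique Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** Causal inequalities that contain a hidden variable $U$ become testable when $I(Y;U|Z)$ is bounded by an observable quantity. Chicharro and Nguyen showed that the unique information provides such a bound, because it obeys a data processing inequality whenever $Y\perp V|U$, regardless of the role of $Z$. We ask whether another measure with this property can do better. The answer depends on the transitive closure of the relation $Y\perp V|U$, which we show to be the Blackwell order, up to boundary cases. If $V$ is distributed as a garbling of $U$ through a channel with entries at least $\delta$, then, however the two variables are coupled, they are linked by $O(\delta^{-2})$ exact conditional independencies. This order is optimal. Consequently, every lower semicontinuous measure with the data processing property depends only on the marginals of $(Y,V)$ and $(Y,Z)$, and the unique information is the largest one bounded by the conditional mutual information. Chains of length $k$ give bounds that approach it at the sharp rate $k^{-1/2}$. In contrast, chains of d-separations always collapse to one step. This yields strictly stronger groups-decomposition inequalities, which reject distributions that pass all tests based on joint entropies and on upper bounds for unique information.

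**Keywords:** causal discovery; hidden variables; unique information; data processing inequality; sufficiency; Blackwell order

**MSC:** 62B15; 62H22; 94A17

## 1. Introduction

A causal structure with hidden variables can be tested through the inequalities that it imposes on the observable distribution. The groups-decomposition inequalities of [1,2] have the form

$$H(\mathbf Y|\mathbf Z)\geqslant\sum_{i=1}^n c_i\,I(\mathbf Y;\mathbf B_i|\mathbf Z),\qquad c_i\geqslant0,\tag{1}$$

where the groups $\mathbf B_i$ may be hidden. To obtain a test, each term has to be replaced by an observable lower bound. The standard data processing inequality replaces a hidden $U$ by an observable $V$ when $Y\perp V|U,Z$, but conditioning on $Z$ can activate a collider and destroy this independence. Chicharro and Nguyen [2] found that the unique information of Bertschinger et al. [3] obeys a data processing inequality under the condition $Y\perp V|U$, in which $Z$ does not appear. They suggested exploring other measures for the same purpose. The approach has since been extended to other families of distributions with shared marginals [4].

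Here we ask: *what is the largest measure that obeys this data processing inequality?* There is an apparent reason to expect an improvement. The unique information only uses the marginals of $(Y,V)$ and $(Y,Z)$, whereas the condition $Y\perp V|U$ restricts how the variables are actually coupled. A measure sensitive to the full distribution of $(Y,V,Z)$ might exploit this restriction.

A data processing inequality, however, can be iterated, and the relation $Y\perp V|U$ is not transitive. Our main result is that iteration removes the restriction on the coupling altogether. As soon as $V$ is distributed like a noisy version of $U$, with all transition probabilities positive, a finite chain of conditional independencies leads from $U$ to $V$. Hence the dependence on pairwise marginals, which is postulated in [3], follows from data processing and semicontinuity, and the unique information is maximal.

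The proof also indicates how to obtain better causal tests. It needs long chains, and we show that chains read from a causal graph can always be shortened to a single step. The optimal bound for one step can exceed the unique information by an arbitrarily large factor.

Section 2 collects the background. Section 3.1 studies chains of conditional independencies, Section 3.2 proves the maximality of the unique information, and Section 3.3 derives the stronger inequalities. Section 4 discusses their scope. The longer proofs are in Appendices A–C.

## 2. Previous Work on Unique Information, Sufficiency, and Causal Graphs

All variables are finite, logarithms are natural, and values of $Y$ with zero probability are discarded. We freely extend the probability space. In particular, two joint distributions with a common marginal can be *glued* by drawing their remaining variables independently given the common ones.

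### 2.1. Unique Information

The conditional unique information [2,3] is

$$I(Y;V\backslash\backslash Z|E)=\min_{Q\in\Delta_P}I_Q(Y;V|Z,E),$$

where $\Delta_P$ contains the distributions that share with $P$ the marginals of $(Y,V,E)$ and $(Y,Z,E)$. We omit $E$ when it is constant. The conditional measure is the average over $e$ of the unconditional measure under $P(\cdot|e)$, so parts (i) and (ii) below carry over from [3].

**Lemma 1.** *The unique information has the following properties.*

*(i) (Bounds [3]): It is non-negative, and*
$$I(Y;V|E)-I(Y;Z|E)\leqslant I(Y;V\backslash\backslash Z|E)\leqslant\min\{I(Y;V|E),\,I(Y;V|Z,E)\}.$$

*(ii) (Additivity [3]): It is additive over independent systems $(Y,V,Z,E)$.*

*(iii) (Data processing [2], Proposition 2): If $Y\perp V|U,E$, then $I(Y;V\backslash\backslash Z|E)\leqslant I(Y;U\backslash\backslash Z|E)$.*

An earlier version of (iii) assumed $(Y,Z)\perp V|U$ [5]. Under that hypothesis our question is trivial, because $I(Y;V|Z)$ itself obeys the inequality. Lemma 3 of [3] shows that the unique information is maximal among non-negative continuous decompositions whose unique term is *assumed* to be constant on $\Delta_P$. We make no such assumption.

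### 2.2. Sufficiency and Garbling

We call $U$ *sufficient* for $V$ if $Y\perp V|U$. We call $V$ a *$\delta$-garbling* of $U$ if some stochastic matrix $T$ satisfies

$$P(v|y)=\sum_uP(u|y)\,T(v|u),\qquad T(v|u)\geqslant\delta\quad\text{for all }y,u,v.$$

A $0$-garbling is simply a *garbling*, and this relation is the Blackwell order [6]. Sufficiency implies garbling, but garbling places no restriction on the coupling of $U$ and $V$ given $Y$.

Brooks, Frankel, and Kamenica [7] study sufficiency as a comparison of jointly distributed signals and note that it is not transitive. For example, if $Y$ and $V$ are independent uniform bits, then $Y\oplus V$ is sufficient for a constant and a constant is sufficient for $V$, but $Y\oplus V$ is not sufficient for $V$. To our knowledge, the transitive closure has not been described.

### 2.3. Separation in Causal Graphs

Let $an(\mathbf A)$ be the set of ancestors of $\mathbf A$ in a directed acyclic graph $G$, including $\mathbf A$. For sets $\mathbf A,\mathbf B$ disjoint from $\mathbf Y$, we say that $\mathbf A$ *separates* $\mathbf Y$ from $\mathbf B$ if $\mathbf Y$ and $\mathbf B\setminus\mathbf A$ are d-separated given $\mathbf A$. This holds if and only if $\mathbf A$ meets every path from $\mathbf Y$ to $\mathbf B$ in the moral graph of $an(\mathbf Y\cup\mathbf A\cup\mathbf B)$ [8]. The moral graph of this set joins any two nodes with a common child in the set and ignores directions. We assume that d-separation implies conditional independence, but not the converse.

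## 3. Results

### 3.1. Sufficiency Chains Generate the Blackwell Order

A *sufficiency chain* of length $k$ from $U$ to $V$ is a sequence of variables $W_0=U,W_1,\ldots,W_k=V$, defined on an extension of the given probability space, such that

$$Y\perp W_j\,|\,W_{j-1},\qquad j=1,\ldots,k.$$

The sequence need not be a Markov chain, and its endpoints are the given variables with their given coupling. Chains can be concatenated by gluing and lengthened by repeating a variable. If a chain exists, multiplying the matrices $P(w_j|w_{j-1})$ shows that $V$ is a garbling of $U$. We prove a converse, starting with two symbols.

**Lemma 2.** *(Exchange of two symbols): For each $N\geqslant1$ there is a number $0<\varepsilon_N\leqslant(2N)^{-1/2}$ with the following property. Let $a\neq b$ be two symbols. Suppose that almost surely either $X=X'$ or $\{X,X'\}=\{a,b\}$, and that for all $y$*

$$P(X'=a|y)=(1-\varepsilon_N)P(X=a|y)+\varepsilon_NP(X=b|y).$$

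*Then there is a sufficiency chain of length $2N$ from $X$ to $X'$.*

**Proof.** See Appendix A. □

The proof uses the $N\times N$ pattern of pairwise contacts by which two bodies can almost exchange their temperatures [9]. The same pattern, with its error of order $N^{-1/2}$, appears in memory-assisted thermal processes [10]. What we add is that the same flow through this network can be decomposed into very different paths, and the decomposition can depend on $Y$ without affecting any single transition.

**Theorem 1.** *(From garbling to sufficiency chains): Let $V$ take $m\geqslant2$ values and be a $\delta$-garbling of $U$, with $\delta>0$. Whatever the coupling of $U$ and $V$ given $Y$, there is a sufficiency chain from $U$ to $V$ of length at most $5m^6/\delta^2$.*

**Proof.** See Appendix A. □

The length does not depend on the alphabets of $Y$ and $U$. If $V$ is any garbling of $U$, let $V_\eta$ be obtained by replacing $V$ with a uniform symbol with probability $\eta$, independently of everything else. Then $V_\eta$ is an $(\eta/m)$-garbling of $U$. Since garbling is a closed condition, *the closure of the set of distributions $P(Y,U,V)$ that admit a chain is exactly the Blackwell order*.

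The next inequality limits how quickly a chain can change the coupling.

**Proposition 1.** *(Displacement of the posterior along a chain): Consider a sufficiency chain of length $k\geqslant1$ from $U$ to a variable $V$ with $m$ values, and let $\pi_j=P(Y=\cdot\,|W_j)$. In the Euclidean norm,*

$$\mathbb E\|\pi_0-\pi_k\|^2\leqslant6m\sqrt k\,\big(\mathbb E\|\pi_0\|^2-\mathbb E\|\pi_k\|^2\big)\leqslant12m\sqrt k\,\big(I(Y;U)-I(Y;V)\big).$$

**Proof.** See Appendix B. □

This shows that the order $\delta^{-2}$ is optimal. Let $Y$ be a uniform bit, and obtain $U$ and $V$ by flipping it independently with probabilities $1/4$ and $1/4+\delta/2$, where $0\leqslant\delta\leqslant1/2$. Then $V$ is a $\delta$-garbling of $U$. With probability at least $3/8$ we have $U\neq V$, in which case each coordinate of $\pi_0-\pi_k$ has magnitude at least $1/4$. The second moment of each coordinate decreases by at most $\delta/4$. The first inequality of Proposition 1 gives $3/128\leqslant3\delta\sqrt k$. Every chain therefore has length at least $(128\,\delta)^{-2}$, and for $\delta=0$ there is no chain.

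### 3.2. The Largest Measure with a Data Processing Inequality

By a *measure* we mean any real function $F(Y;V,Z)$ of the joint distribution of three finite variables. The elimination of hidden variables in [2] rests on two properties:

- **(DP)** If $Y\perp V|U$, then $F(Y;V,Z)\leqslant F(Y;U,Z)$.
- **(UB)** $F(Y;V,Z)\leqslant I(Y;V|Z)$.

**Theorem 2.** *(Maximality of the unique information): Let $F$ be lower semicontinuous for each choice of alphabets.*

*(i) $F$ satisfies (DP) if and only if $F(Y;V,Z)\leqslant F(Y;U,Z)$ whenever $V$ is a garbling of $U$. In that case, $F$ depends only on the marginals of $(Y,V)$ and $(Y,Z)$.*

*(ii) If $F$ satisfies (DP) and (UB), then $F(Y;V,Z)\leqslant I(Y;V\backslash\backslash Z)$.*

**Proof.** Monotonicity under garbling implies (DP), because sufficiency implies garbling. Conversely, assume (DP) and let $V$ be a garbling of $U$. The case of constant $V$ is immediate. Otherwise, Theorem 1 gives a chain from $U$ to $V_\eta$, which we glue to $Z$. Applying (DP) at each step yields $F(Y;V_\eta,Z)\leqslant F(Y;U,Z)$. Lower semicontinuity gives the claim as $\eta\to0$.

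For $Q\in\Delta_P$, glue along $(Y,Z)$ a variable $V'$ with $(Y,V',Z)\sim Q$. Each of $V$ and $V'$ is a garbling of the other, so $F(Y;V,Z)=F(Y;V',Z)$. This completes (i). Under (UB), this common value is at most $I_Q(Y;V|Z)$, and minimizing over $Q$ gives (ii). □

Thus any continuous proposal for unique information that varies within $\Delta_P$ violates (DP). To remove the semicontinuity assumption and quantify the effect of iteration, define

$$J_k(Y;V\|Z)=\inf\{I(Y;U|Z):\text{ there is a sufficiency chain of length }k\text{ from }U\text{ to }V\},$$

where the infimum runs over extensions of $P(Y,V,Z)$. This is the best observable lower bound on $I(Y;U|Z)$ that follows from the existence of such a chain. By Lemma 1,

$$I(Y;V|Z)\geqslant J_1\geqslant J_2\geqslant\cdots\geqslant I(Y;V\backslash\backslash Z).$$

Every measure with (DP) and (UB) is at most $J_k$ for all $k$. The limit $J_\infty$ has both properties, since a chain ending at $U$ extends to $V$ whenever $Y\perp V|U$. It is therefore the largest such measure.

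**Theorem 3.** *(Sharp rate of convergence): Let $V$ take $m\geqslant2$ values, and suppose that $p=\min_{y,v}P(v|y)>0$.*

*(i) For all $k\geqslant1$,*
$$J_k(Y;V\|Z)-I(Y;V\backslash\backslash Z)\leqslant\frac{3m^3H(Y|Z)}{p\sqrt k}.$$
*In particular, Theorem 2(ii) holds at $P$ without any regularity assumption on $F$.*

*(ii) Suppose also that $Y$ and $Z$ are independent, but dependent given the posterior $P(Y=\cdot\,|V)$. Then the same difference is at least $c/\sqrt k$, for some $c>0$ that depends only on $P$.*

**Proof.** See Appendix B. □

As an example, let $Y$ be uniform on $\{-1,1\}$, let $Z$ be an independent sign with mean $\rho\in(0,1)$, and let $V=YZ$. Both parts of Theorem 3 apply, and Lemma 1(i) gives $I(Y;V\backslash\backslash Z)=I(Y;V)\leqslant\rho^2$. Suppose that $Y\perp V|U$, and put $\xi=\mathbb E[Y|U]$ and $\zeta=\mathbb E[V|U]$. Then

$$I(Y;U|Z)\overset{(a)}{\geqslant}\frac{I(Y;U)+I(V;U)}2\overset{(b)}{\geqslant}\frac{\mathbb E[\xi^2+\zeta^2]}4\geqslant\frac{\mathbb E[\xi\zeta]}2=\frac\rho2.$$

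Step (a) uses $I(Y;U|Z)=I(V;U|Z)$ and the independence of $Z$ from each of $Y$ and $V$. Step (b) is Pinsker's inequality. Hence $J_1$ is at least $1/(2\rho)$ times the unique information, even for binary variables.

Some positivity or semicontinuity is necessary. Let $Y,Z$ be independent uniform bits, and let $V$ equal $Y$ if $Y=Z$ and an erasure symbol otherwise. Along a chain, $\mathbb E[\pi_{j-1}|W_j]=\pi_j$, so $\pi_0$ is a point mass whenever $\pi_k$ is. Thus either $U$ reveals $Y$, or it reveals that $Y\neq Z$. It follows that $J_\infty=\log2$, whereas the unique information is $\frac12\log2$.

### 3.3. Stronger Groups-Decomposition Inequalities

A *graphical chain* is a sequence of node sets $\mathbf W_0,\ldots,\mathbf W_k$, disjoint from $\mathbf Y$, in which each set separates $\mathbf Y$ from the next.

**Proposition 2.** *(Collapse of graphical chains): In any graphical chain, the set $\mathbf W_0\cap an(\mathbf Y\cup\mathbf W_k)$ separates $\mathbf Y$ from $\mathbf W_k$.*

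**Proof.** See Appendix C. □

Consequently, when the independencies come from a graph, $J_1$ can be used no matter how many elimination steps are performed.

**Theorem 4.** *(Groups-decomposition inequalities with optimal one-step elimination): Let $G$ impose inequality (1). For each $i$, let $\mathbf A_i$ be an observable group and let $\mathbf Z$ be partitioned into $\mathbf Z_i^{(1)}$ and $\mathbf Z_i^{(2)}$. Suppose that there is a graphical chain from $\mathbf B_i\cup\mathbf Z$ to $\mathbf A_i\cup\mathbf Z_i^{(1)}$. Then*

$$H(\mathbf Y|\mathbf Z)\geqslant\sum_{i=1}^nc_i\,J_1(\mathbf Y;\mathbf A_i,\mathbf Z_i^{(1)}\|\mathbf Z)\geqslant\sum_{i=1}^nc_i\,I(\mathbf Y;\mathbf A_i\backslash\backslash\mathbf Z_i^{(2)}|\mathbf Z_i^{(1)}).$$

**Proof.** By Proposition 2, some $\mathbf W^*\subseteq\mathbf B_i\cup\mathbf Z$ is sufficient for $(\mathbf A_i,\mathbf Z_i^{(1)})$. Hence $I(\mathbf Y;\mathbf B_i|\mathbf Z)\geqslant I(\mathbf Y;\mathbf W^*|\mathbf Z)\geqslant J_1$, which proves the first inequality. Any $U$ sufficient for $(\mathbf A_i,\mathbf Z_i^{(1)})$ satisfies $\mathbf Y\perp\mathbf A_i|U,\mathbf Z_i^{(1)}$. Parts (i) and (iii) of Lemma 1 then give

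$$I(\mathbf Y;U|\mathbf Z)\geqslant I(\mathbf Y;U\backslash\backslash\mathbf Z_i^{(2)}|\mathbf Z_i^{(1)})\geqslant I(\mathbf Y;\mathbf A_i\backslash\backslash\mathbf Z_i^{(2)}|\mathbf Z_i^{(1)}).$$

Taking the infimum over $U$ proves the second. □

This strengthens, term by term, the tests obtained from Propositions 5 and 6 of [2] when their hypotheses are read from the graph. For Proposition 5, the chain passes through $\mathbf B_i\cup\mathbf Z_i^{(1)}$. For Proposition 6, in the notation used there, it passes through the sets $\mathbf C_i^{[k]}\cup(\mathbf A_i\setminus\mathbf A_i^{[k]})\cup\mathbf Z_i^{[k]}$ in decreasing order of $k$.

To see the gain, let $G_n$ have observable nodes $Y,Z,V_1,\ldots,V_n$, hidden roots $U_1,\ldots,U_n,S_0,\ldots,S_n$, and arrows

$$Y\leftarrow U_i\to V_i,\qquad V_i\leftarrow S_i\to Z\quad(i=1,\ldots,n),\qquad Y\leftarrow S_0\to Z.$$

The $U_i$ are mutually independent given $Z$, so the chain rule gives $H(Y|Z)\geqslant\sum_iI(Y;U_i|Z)$. Each $U_i$ separates $Y$ from $V_i$, although $\{U_i,Z\}$ does not. Theorem 4 yields

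$$H(Y|Z)\geqslant\sum_{i=1}^nJ_1(Y;V_i\|Z).\tag{2}$$

**Proposition 3.** *(Strict gain in inferential power): Let $n\geqslant2$, let $\alpha,\beta_1,\ldots,\beta_n,Z_1,\ldots,Z_n$ be independent and uniform on $\mathbb F_3$, and let $P$ be the distribution of*

$$Y=(\alpha,\beta_1,\ldots,\beta_n),\qquad Z=(Z_1,\ldots,Z_n),\qquad V_i=(\alpha+Z_i,\ \beta_i+Z_i^2).$$

*(i) $P$ violates (2). The left side is $(n+1)\log3$ and the right side is at least $2n\log3$.*

*(ii) There is a distribution $P^0$ compatible with $G_n$ under which every set of observable nodes has the same entropy as under $P$. Moreover, every conditional unique information of disjoint sets of observable nodes is at least as large under $P^0$ as under $P$.*

**Proof.** See Appendix C. □

By (ii), no inequality among the observable joint entropies, Shannon or non-Shannon, rejects $P$. Neither does any inequality that bounds a positive combination of these unique information terms by entropies, for any choice of target, groups, and conditioning set.

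## 4. Discussion

The data processing inequality of [2] singles out the unique information as the largest lower semicontinuous measure that obeys it and is bounded by the conditional mutual information. Searching other information decompositions for a better measure of this kind therefore cannot succeed. Stronger causal tests are nevertheless available, because (DP) demands more than a causal graph uses. By definition, $J_1$ dominates every observable lower bound on $I(Y;U|Z)$ that follows from $Y\perp V|U$ alone, including any obtained by minimization within families with shared marginals. We do not claim that it dominates all inequalities of [4], or other methods that combine further constraints of the graph.

The quantity $J_1$ is analogous to Wyner's common information [11]. It equals $H(Y|Z)$ minus the largest average of $H_Q(Y|Z)$ over decompositions of $P$ into distributions $Q$ with $Y\perp V$. By compactness and Carathéodory's theorem, the optimum is attained with at most $|\mathcal Y||\mathcal V||\mathcal Z|+1$ components. This finite problem is not convex, and a test needs a certified lower bound on $J_1$, as in our two examples.

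Two questions remain open. We have not optimized the dependence on $m$ in Theorem 1. We have also not characterized which couplings admit an exact chain when every garbling matrix has a zero entry. Proposition 1 shows that some do not.

## Appendix A. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** *The network.* Take entry nodes $a,b$ at level $0$, exit nodes $a,b$ at level $2N$, and grid nodes $(i,j)\in\{1,\ldots,N\}^2$ at level $i+j-1$. The edges are as follows.

- Entry $a$ has a horizontal edge to each $(1,j)$, and entry $b$ has a vertical edge to each $(i,1)$.
- Node $(i,j)$ has a horizontal edge to $(i+1,j)$, or to exit $b$ if $i=N$.
- Node $(i,j)$ has a vertical edge to $(i,j+1)$, or to exit $a$ if $j=N$.

Subdivide the edges that skip levels, so that every path from an entry to an exit has one node per level. Reflection in the diagonal exchanges the roles of $a$ and $b$.

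Consider the random walk that always chooses an outgoing edge uniformly. Let $f_a(e)$ and $f_b(e)$ be the probabilities that it uses edge $e$ when started at $a$ and at $b$. Each grid node has two incoming and two outgoing edges, so induction on the level gives

$$f_a(e)+f_b(e)=1/N\quad\text{for every edge }e.\tag{A1}$$

Define $\varepsilon_N$ as the probability that the walk from $a$ exits at $b$. In an infinite sequence of fair choices, let $D$ count the vertical moves before the $N$th horizontal move. It has mean $N$ and variance $2N$. The walk entering at $(1,j)$ exits at $b$ exactly when $D\leqslant N-j$. Hence

$$\varepsilon_N=\frac{\mathbb E(N-D)_+}{N}=\frac{\mathbb E|N-D|}{2N}\leqslant\frac1{\sqrt{2N}}.$$

*Two decompositions.* The edges can be partitioned into the $2N$ *straight* paths, which lead from $a$ to $b$ and from $b$ to $a$. They can also be partitioned into the $2N$ *turning* paths, which change direction at every grid node. A turning path from $a$ leaves its first grid node vertically and then alternates, so it exits through the top. Thus turning paths lead from $a$ to $a$ and, by symmetry, from $b$ to $b$.

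*The chain.* Fix $y$, and put $p_a=P(X=a|y)$ and $p_b=P(X=b|y)$. By symmetry, assume $p_a\geqslant p_b$. Let $t=P(X=b,X'=a|y)$, so that $0\leqslant t\leqslant p_b$. Define a measure $\mu_y$ on paths as the sum of

- weight $t/N$ on each straight path,
- weight $(p_b-t)/N$ on each turning path, and
- $p_a-p_b$ times the law of the walk from $a$.

By (A1), the total weight of the paths through $e$ is

$$p_b/N+(p_a-p_b)f_a(e)=p_af_a(e)+p_bf_b(e).\tag{A2}$$

The entry weights are therefore $p_a,p_b$, and the exit weights are $P(X'=a|y),P(X'=b|y)$. The paths from $b$ to $a$ have weight $t$. A $2\times2$ table is determined by its margins and one entry, so the endpoints under $\mu_y$ reproduce $P(x,x'|y)$ on $\{a,b\}^2$.

When $Y=y$ and $X\in\{a,b\}$, draw a path from $\mu_y$ conditioned on the endpoints $(X,X')$, and let $W_\ell$ be its node at level $\ell$. Otherwise put $W_\ell=X$ for all $\ell$. Then $W_0=X$ and $W_{2N}=X'$. By (A2), all edges leaving a node carry equal weight, for every $y$. Hence $P(w_\ell|w_{\ell-1},y)$ does not depend on $y$. □

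**Proof of Theorem 1.** Let the alphabet of $V$ be $\{1,\ldots,m\}$. We first garble $U$, and then sort the result into $V$ by exchanges.

*The schedule.* For $a=1,\ldots,m-1$, phase $a$ consists of the following pairs, in order:

1. $\{a,b\}$ for $b=a+1,\ldots,m$;
2. $\{a+1,b\}$ for $b=a+2,\ldots,m$;
3. $\{a,a+1\}$.

There are $r=m(m-1)$ pairs in total. Put $N=\lceil2r^2/\delta^2\rceil$ and $\varepsilon=\varepsilon_N$, so that $\varepsilon\leqslant\delta/(2r)\leqslant1/8$. Let $K_i$ be the stochastic matrix that swaps the symbols of the $i$th pair with probability $\varepsilon$.

*Compensating for the noise.* Let $T_r=T$ be the given garbling matrix, with rows indexed by $u$, and define $T_{i-1}=T_iK_i^{-1}$. Multiplication by $K_i^{-1}$ preserves the sum of a probability vector and changes each entry by at most $\varepsilon/(1-2\varepsilon)\leqslant\delta/r$. By downward induction, $T_i$ is stochastic with entries at least $i\delta/r$.

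Generate $X_0$ from $U$ through $T_0$ with fresh randomness, so that $Y\perp X_0|U$. From now on condition on $Y=y$, and put $s_i(a)=\sum_uP(u|y)T_i(a|u)$. Then $X_0$ has law $s_0$, and

$$s_i=s_{i-1}K_i,\qquad s_r(a)=P(V=a|y)\geqslant\delta,\qquad|s_i(a)-s_r(a)|\leqslant r\varepsilon\leqslant\delta/2.\tag{A3}$$

*Sorting.* Call the event $\{X_i=c\}$ *cell $c$* at step $i$. To define $X_i$, pool the two cells of the $i$th pair and divide them again, using auxiliary randomness, into cells with the probabilities prescribed by $s_i$. Leave the other cells unchanged. In phase $a$, divide so that the cell with the smaller index receives as much of the event $\{V=a\}$ as possible.

We claim that cell $a$ equals $\{V=a\}$ after phase $a$. Cells below $a$ are not used in or after this phase, so by induction they already coincide with the corresponding values of $V$. Thus $\{V=a\}$ lies within cells $a,\ldots,m$.

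During part 1, cell $a$ either collects all of $\{V=a\}$ or is at some step filled entirely by it. In the latter case it holds at least $s_r(a)-\delta/2$ of this event from then on, because its size never falls below that value. In both cases, at most $\delta/2$ of $\{V=a\}$ remains outside cell $a$. By (A3), cell $a+1$ always has probability at least $\delta/2$, so it collects this remainder during part 2. Part 3 is the last use of cell $a$, so its new size is $s_r(a)=P(V=a|y)$. It therefore receives exactly $\{V=a\}$, proving the claim.

Carrying out this construction for every $y$ gives $X_r=V$. Each pair $(X_{i-1},X_i)$ satisfies the hypotheses of Lemma 2. Gluing the resulting chains gives a chain of length $1+2Nr\leqslant1+2r+4r^3/\delta^2\leqslant5m^6/\delta^2$. □

## Appendix B. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Fix $y$ and let $M_j=\pi_j(y)$. Sufficiency gives $M_{j-1}=P(Y=y|W_{j-1},W_j)$, so $\mathbb E[M_{j-1}|W_j]=M_j$. Therefore

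$$e_j:=\mathbb E(M_{j-1}-M_j)^2=\mathbb EM_{j-1}^2-\mathbb EM_j^2,\qquad e:=\sum_je_j=\mathbb EM_0^2-\mathbb EM_k^2.$$

Let $d(x)$ be the distance from $x$ to the set $S$ of values of $M_k$, which has at most $m$ elements. The function $x^2-d(x)^2=\max_{s\in S}(2sx-s^2)$ is convex. By Jensen's inequality, its expectation at $M_j$ is nonincreasing in $j$. Since $d(M_k)=0$, we obtain

$$\mathbb E\,d(M_j)^2\leqslant\mathbb EM_j^2-\mathbb EM_k^2\leqslant e.$$

Let $\Psi$ be a primitive of $d$. As $d$ is 1-Lipschitz, $|\Psi(x)-\Psi(x')|\leqslant d(x')|x-x'|+(x-x')^2/2$. Applying the Cauchy–Schwarz inequality twice gives

$$\mathbb E|\Psi(M_0)-\Psi(M_k)|\leqslant\sum_{j=1}^k\Big(\sqrt{e\,e_j}+\frac{e_j}2\Big)\leqslant\frac32\sqrt k\,e.$$

The set $\{d\leqslant t\}$ has length at most $2mt$. The integral of $d$ over an interval of length $\ell$ is thus at least $\int_0^{\ell/(2m)}(\ell-2mt)\,dt=\ell^2/(4m)$. Hence $\mathbb E(M_0-M_k)^2\leqslant6m\sqrt k\,e$, and summing over $y$ proves the first inequality.

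For the second, Pinsker's inequality gives

$$\mathbb E\|\pi_{j-1}-\pi_j\|^2\leqslant2I(Y;W_{j-1}|W_j)=2I(Y;W_{j-1})-2I(Y;W_j).$$

Sum over $j$. □

**Proof of Theorem 3.** (i) Put $\delta=3m^3/\sqrt k$ and $\eta=\delta/p$. Since $J_k\leqslant H(Y|Z)$, we may assume $\eta<1$. Glue a variable $V'$ such that $(Y,V',Z)$ attains the minimum defining the unique information. Using an independent coin, let $U=(0,V')$ with probability $1-\eta$ and $U=(1,Y)$ otherwise. Then

$$I(Y;U|Z)=(1-\eta)I(Y;V\backslash\backslash Z)+\eta H(Y|Z).$$

Define

$$T(v|0,v')=(1-m\delta)\mathbb 1_{v=v'}+\delta,\qquad T(v|1,y)=P(v|y)+(1-\eta)p\,\big(mP(v|y)-1\big).$$

All rows sum to one. All entries are at least $\delta$, because $m\delta\leqslant mp\leqslant1$ and $p-(1-\eta)p=\delta$. Substitution gives $\sum_uP(u|y)T(v|u)=P(v|y)$. Theorem 1 now provides a chain from $U$ to $V$ of length at most $5k/9$, which proves (i).

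(ii) Since $Y\perp Z$, Lemma 1(i) gives $I(Y;V\backslash\backslash Z)=I(Y;V)$. For any chain of length $k$ from $U$ to $V$, put

$$g=I(Y;U|Z)-I(Y;V)=\big[I(Y;U)-I(Y;V)\big]+I(Y;Z|U).$$

Both summands are non-negative, so each is at most $g$. By hypothesis, there are $y,z$ and a value $q$ of $\pi_k$ such that

$$\gamma=\mathbb E\big[\mathbb 1_{Z=z}\,(\mathbb 1_{Y=y}-\pi_k(y))\,\mathbb 1_{\pi_k=q}\big]\neq0.$$

Choose a Lipschitz function $\phi$ from the simplex to $[0,1]$ that equals $1$ at $q$ and $0$ at the other values of $\pi_k$. Its Lipschitz constant $\lambda$, like $\gamma$, depends only on $P$. The random function $h(x)=\mathbb 1_{Z=z}(\mathbb 1_{Y=y}-x(y))\phi(x)$ is $(1+\lambda)$-Lipschitz, and $\mathbb Eh(\pi_k)=\gamma$. Conditioning on $(U,Z)$ and applying Pinsker's inequality,

$$|\mathbb Eh(\pi_0)|\leqslant\mathbb E\big|P(y|U,Z)-P(y|U)\big|\leqslant\sqrt{2g}.$$

Proposition 1 therefore yields $|\gamma|\leqslant\sqrt{2g}+(1+\lambda)\big(12m\sqrt k\,g\big)^{1/2}$. Hence $g\geqslant c/\sqrt k$, with $c>0$ independent of the chain. □

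## Appendix C. Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Suppose first that $\mathbf A$ separates $\mathbf Y$ from $\mathbf B$, and $\mathbf B$ separates $\mathbf Y$ from $\mathbf C$. Let $\mathcal M$ be the moral graph of $an(\mathbf Y\cup\mathbf C)$. It is a subgraph of the moral graph of $an(\mathbf Y\cup\mathbf B\cup\mathbf C)$, so every path from $\mathbf Y$ to $\mathbf C$ in $\mathcal M$ meets $\mathbf B$.

Let $\mathbf R$ contain the nodes reachable from $\mathbf Y$ in $\mathcal M$ without meeting $\mathbf B$. A node of $\mathbf R$ is either an ancestor of $\mathbf Y$ or has a directed path to $\mathbf C$. That path lies in $\mathcal M$ and must meet $\mathbf B$. Thus $\mathbf R\cup\mathbf B\subseteq an(\mathbf Y\cup\mathbf B)$.

Take a path from $\mathbf Y$ to $\mathbf C$ in $\mathcal M$, and stop it at its first node in $\mathbf B$. Every edge of this segment has an endpoint in $\mathbf R$. If the edge comes from a common child, that child is adjacent to this endpoint and so lies in $\mathbf R\cup\mathbf B$. The segment is therefore a path from $\mathbf Y$ to $\mathbf B$ in the moral graph of $an(\mathbf Y\cup\mathbf A\cup\mathbf B)$. It must meet $\mathbf A$, and it does so in $\mathbf A^*=\mathbf A\cap an(\mathbf Y\cup\mathbf C)$. Since $\mathcal M$ is also the moral graph of $an(\mathbf Y\cup\mathbf A^*\cup\mathbf C)$, the set $\mathbf A^*$ separates $\mathbf Y$ from $\mathbf C$.

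This proves the case $k=2$, and the case $k=1$ by repeating a set. For $k>2$, induction gives a subset $\mathbf B\subseteq\mathbf W_1$ that separates $\mathbf Y$ from $\mathbf W_k$. Apply the case $k=2$ to $\mathbf W_0,\mathbf B,\mathbf W_k$. □

**Proof of Proposition 3.** (i) We use the absence of four-cycles in an incidence relation, a standard device for showing that mutual information cannot be extracted as a common variable [12]. Put $R_i=(\alpha,\beta_i)$. Then $V_i-R_i=(Z_i,Z_i^2)$ lies on a parabola. A nonzero vector $(z-z',z^2-z'^2)$ determines $z-z'\neq0$ and $z+z'$, so it is a difference of two points of the parabola in only one way.

Suppose that $Y\perp V_i|U$. Given $U=u$, the support of $(R_i,V_i)$ is a product set. If it contained values $r\neq r'$ and $v\neq v'$, then

$$v-v'=(v-r)-(v'-r)=(v-r')-(v'-r')$$

would give two such representations. Hence one of $R_i,V_i$ is constant given $U=u$. Their difference is a function of $Z$, so $(U,Z)$ determines $R_i$. It follows that $I(Y;U|Z)\geqslant H(R_i|Z)=2\log3$. Finally, $H(Y|Z)=H(Y)=(n+1)\log3$.

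(ii) Define $P^0$ by deleting the term $Z_i^2$ from $V_i$. It is generated by $G_n$ with the independent roots $U_i=\beta_i$, $S_0=\alpha$, and $S_i=\alpha+Z_i$. The marginal of $(Y,Z)$ is unchanged. If $\mathbf V$ consists of $s\geqslant1$ of the nodes $V_i$, both distributions satisfy, in units of $\log3$,

$$H(\mathbf V)=2s,\qquad H(Y,\mathbf V)=H(Z,\mathbf V)=n+1+s,\qquad H(Y,Z,\mathbf V)=2n+1.$$

Thus all joint entropies agree.

Consider $I(\mathbf T;\mathbf A\backslash\backslash\mathbf D|\mathbf E)$ for disjoint sets of observable nodes. We may assume that $\mathbf T,\mathbf A,\mathbf D$ are nonempty, since otherwise the term is determined by entropies. Its two upper bounds in Lemma 1(i) are the same under $P$ and $P^0$. It therefore suffices to show that the term attains one of them under $P^0$.

The distribution $P^0$ is a product of independent subsystems, so Lemma 1(ii) applies. In the subsystem of $\beta_i$, only $Y$ and $V_i$ are nonconstant, and the term equals both bounds. In the remaining subsystem, $Y=S_0$, $V_i=S_i$, and $Z=(S_i-S_0)_i$. Here the nodes other than $Z$ are mutually independent, and $Z$ together with any one of them determines all nodes. There are five cases.

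1. If $Z\notin\mathbf T\cup\mathbf A\cup\mathbf E$, then the bound $I(\mathbf T;\mathbf A|\mathbf E)$ is zero.
2. If $Z\in\mathbf E$, then the bound $I(\mathbf T;\mathbf A|\mathbf D,\mathbf E)$ is zero.
3. If $Z\in\mathbf A$, then $I(\mathbf T;\mathbf D|\mathbf E)=0$, so the term equals $I(\mathbf T;\mathbf A|\mathbf E)$ by Lemma 1(i).
4. If $Z\in\mathbf T$ and $\mathbf T\cup\mathbf E\neq\{Z\}$, then $(\mathbf T,\mathbf E)$ determines all nodes. The minimization is over a single distribution, and the term equals $I(\mathbf T;\mathbf A|\mathbf D,\mathbf E)$.
5. If $\mathbf T=\{Z\}$ and $\mathbf E=\varnothing$, let $K$ list the differences between the nodes of $\mathbf A$. Under every admissible $Q$, it is a function of $\mathbf A$ and also a function of $Z$, and it is independent of $\mathbf D$. Hence $I_Q(Z;\mathbf A|\mathbf D)\geqslant H(K)=I(Z;\mathbf A)$.

An upper bound is attained in each case. □
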